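# RANDOMIZED EULER STEPS BREAK THE FIRST-ORDER BARRIER FOR A CLASS OF DIFFERENTIAL INVERSE MIXED VARIATIONAL INEQUALITIES IN FINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider differential inverse mixed variational inequalities with a Lipschitz drift, a constant collocated coupling and a monotone plus matrix. The initial state is assumed consistent and the Euler steps solvable, but the closed convex set and the convex functional are otherwise arbitrary. In the worst case, a deterministic algorithm needs at least a constant times $1/\varepsilon$ steps to reach accuracy $\varepsilon$. We prove that, in each fixed state dimension and for every $\delta>0$, a randomized algorithm computes the state trajectory to uniform accuracy $\varepsilon$, with high probability, in $O(\varepsilon^{-6/7-\delta})$ steps. The constant depends on the dimension, but the exponent does not. For skew-symmetric matrices, which are monotone but in general not monotone plus, we show that no randomized algorithm has worst-case order above $1+1/k$ in dimension $2k$.

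**Key words:** *differential inverse mixed variational inequality, monotone plus matrix, Euler time-stepping, randomized algorithm, complexity*

**Mathematics Subject Classification:** *49J40, 34A60, 65C05, 65Y20*

## 1 Introduction

Differential variational inequalities, in the sense of Pang and Stewart [17], couple an ordinary differential equation with a variational inequality. Li, Wang, Li and Huang [12] replaced the latter by the inverse mixed variational inequality (IMVI) of [13]. They studied existence of solutions and convergence of the Euler method in finite dimensional spaces when the underlying matrix is monotone plus. Each Euler step requires the solution of a static IMVI, so it is natural to ask how many such solves a given accuracy requires.

For general monotone evolutions the implicit Euler method has order $1/2$ (see [5, 3], and [6] for a recent extension to metric spaces). It has order one for subdifferentials and for angle-bounded operators [19, 16]. For nonsmooth gradient flows in metric spaces, the guarantee obtained in [14] for the formally second-order BDF2 method is $1/2$. Methods of higher order, such as [20, 1], rely on piecewise smoothness and on locating the switching times. To our knowledge, no order above one has been established for arbitrary convex data.

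For ordinary differential equations with a Lipschitz right-hand side, randomization raises the optimal order from $1$ to $3/2$ [11, 10]. It also helps with irregular dependence on time [8]. These results use Lipschitz continuity in the state, which the solution map of an IMVI does not have. The purpose of this paper is to show that order one can nevertheless be exceeded.

Let $K\subset R^n$ be closed and convex, and let $\varphi:R^n\to(-\infty,+\infty]$ be lower semicontinuous, convex and finite somewhere on $K$. For $f:R^n\to R^n$, the set $S(K,f,\varphi)$ consists of all $u$ such that

$$f(u)\in K,\qquad \langle r-f(u),u\rangle+\varphi(r)-\varphi(f(u))\ge0,\quad\forall r\in K.$$

We study the differential inverse mixed variational inequality (DIMVI)

$$\begin{cases}\dot x(t)=a(t,x(t))+bu(t),\\ u(t)\in S(K,\,b^{T}x(t)+q^0+F(\cdot),\,\varphi),\quad t\in[0,1],\\ x(0)=x^0,\end{cases}\tag{1.1}$$

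where $x(t)\in R^m$, $b\in R^{m\times n}$ and $F\in R^{n\times n}$. This is the problem of [12] with constant $b$ and the collocated output $G(t,x)=b^Tx+q^0$. For $b=I$ and $F=0$, it contains projected dynamical systems on arbitrary closed convex sets and Lipschitz perturbations of convex subgradient flows.

Our main result, Theorem 5.2, gives a randomized algorithm of any order below $7/6$ under conditions (A)–(C) of Section 2, in each fixed dimension $m$. Proposition 5.3 shows that deterministic algorithms cannot exceed order one. Proposition 5.4 shows that the uniform bound fails for merely monotone matrices when $m\ge14$.

The algorithm removes most of the bias of the Euler method by occasionally recomputing a short piece of the trajectory more accurately. This device comes from multilevel Monte Carlo [9] and the unbiased estimators of McLeish [15] and Rhee and Glynn [18]. Recursive randomized constructions also appear in [11, 21]. The difficulty here is that nonsmooth dynamics turn unbiased noise back into bias: noise across a narrow wedge pushes the state along the wedge. We therefore correct the bias on many nested time scales, and deliberately retain a small part of it on each. The retained part forces errors on well separated scales to be almost orthogonal, and $R^m$ has room for only $m$ such errors.

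### 1.1 An example of DIMVI

Consider a regulated market of the kind discussed in [12]. Let $x$ be the vector of shipments and $b$ the route–market incidence matrix, so that $b^Tx$ lists supplies and demands. A tax vector $p=-u$ changes the shipments according to $\dot x=a(t,x)-bp$. It also has an immediate effect $-Fp$ on the markets. The regulator keeps $r=b^Tx+q^0-Fp$ in a capacity set $K$ by choosing $p$ in the normal cone $N_K(r)$. This is (1.1) with $\varphi=0$, and a convex tariff corresponds to $\varphi\ne0$. Our result needs no bound on how often the active capacities change.

## 2 Preliminaries

**Definition 2.1** ([17]). A matrix $F$ is *monotone plus* if $\langle Fp,p\rangle\ge0$ for all $p$, with equality only when $Fp=0$.

Except in Proposition 5.4, we assume the following.

**(A)** For some $L\ge1$, we have $|a(t,x)-a(t',x')|\le L(|t-t'|+|x-x'|)$, and there is $u^0\in S(K,b^Tx^0+q^0+F,\varphi)$ with $|a(0,x^0)+bu^0|\le L$.

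**(B)** $F$ is monotone plus.

**(C)** $S(K,b^Tz+q^0+F+\tau b^Tb,\varphi)\neq\emptyset$ for all $z\in R^m$ and $\tau>0$.

Condition (C) says that Euler steps exist. It holds, for instance, if $F+b^Tb$ is positive definite. A *step* of an algorithm consists of one evaluation of $a$ and one solution of a problem in (C), at arguments of its choice. Algorithms have no other access to $a$, $K$ and $\varphi$.

Put $|p|_F=\langle Fp,p\rangle^{1/2}$. If $|p|_F=0$, then $Fp=0$ and $(F+F^T)p=0$, so $F^Tp=0$. Hence there is $\kappa$ with

$$|\langle Fp,p'\rangle|\le\kappa|p|_F|p'|_F,\quad\forall p,p'\in R^n.\tag{2.1}$$

Below, $C$, $C_0$ and $C_1$ denote constants that depend only on $L$ and $\kappa$.

Let $\Phi$ equal $\varphi$ on $K$ and $+\infty$ elsewhere. To a pair $(x,p)$ we attach $y=bp$ and $r=b^Tx+q^0-Fp$. We call the pair *admissible* if $p\in\partial\Phi(r)$, which means that $u=-p$ solves the IMVI in (1.1). For admissible pairs and any $p\in R^n$,

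$$\langle bp,x_1-x_2\rangle=\langle p,r_1-r_2\rangle+\langle p,F(p_1-p_2)\rangle.\tag{2.2}$$

In particular,

$$\langle y_1-y_2,x_1-x_2\rangle=\langle p_1-p_2,r_1-r_2\rangle+|p_1-p_2|_F^2,\tag{2.3}$$

and both terms on the right are nonnegative. The next inequality is the angle-boundedness used in [16].

**Lemma 2.2.** *With $\gamma=\max\{1,\kappa^2/4\}$, any three admissible pairs satisfy*

$$\langle y_1-y_2,x_2-x_3\rangle\le\gamma\langle y_1-y_3,x_1-x_3\rangle.$$

*Proof.* Cyclic monotonicity of $\partial\Phi$ gives $\langle p_1-p_2,r_2-r_3\rangle\le\langle p_1-p_3,r_1-r_3\rangle$. By (2.1),

$$\langle p_1-p_2,F(p_2-p_3)\rangle\le\kappa|p_1-p_3|_F|p_2-p_3|_F-|p_2-p_3|_F^2\le\tfrac{\kappa^2}4|p_1-p_3|_F^2.$$

Add these inequalities and use (2.2) and (2.3). □

On a mesh $t_0<t_1<\cdots$ with steps $\tau_i=t_i-t_{i-1}$, the Euler method is

$$x_i=x_{i-1}+\tau_iv_i,\qquad v_i=a(t_{i-1},x_{i-1})-y_i,\qquad (x_i,p_i)\text{ admissible}.\tag{2.4}$$

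By (C) and (2.3), $x_i$ exists and is unique for any starting point. For $i\ge2$, put $g_i=\langle y_i-y_{i-1},x_i-x_{i-1}\rangle\ge0$. The number $g_i/\tau_i$ differs from $\langle v_{i-1}-v_i,v_i\rangle$ by at most $L\tau_{i-1}(1+|v_{i-1}|)|v_i|$. Therefore

$$\begin{aligned}|v_i|&\le|v_{i-1}|+L\tau_{i-1}(1+|v_{i-1}|),\\ 2g_i/\tau_i&\le|v_{i-1}|^2-|v_i|^2+C\tau_{i-1}(1+|v_{i-1}|^2).\end{aligned}\tag{2.5}$$

The operator $Ax=\{bp:(x,p)\text{ admissible}\}$ is maximal monotone by (2.3) and (C). We use the following classical result.

**Lemma 2.3** ([4, Chapter III], [3]). *The problem $\dot x\in a(t,x)-Ax$, $x(0)=x^0$, has a unique absolutely continuous solution $x$, and $|\dot x|\le C$. The Euler polygon from $x^0$ with constant step $\sigma$ lies within $C\sqrt\sigma$ of $x$ on $[0,1]$.*

We call $x$ the *state trajectory*. It is the state component of every Carathéodory weak solution of (1.1).

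## 3 Euler Estimates for DIMVI (1.1)

Let $N$ and $\Lambda$ be positive integers, $h=1/N$ and $\sigma=2^{-\Lambda}h$. We assume that $h$ is small in terms of $L$ and $\kappa$. The intervals $I_s=[(s-1)h,sh]$ are called *cells*, and the multiples of $\sigma$ are called *fine times*. A *fine polygon* is an Euler polygon with constant step $\sigma$.

Fix a cell and an integer $k\ge1$. The mesh of *grade* $k$ starts at the left end $t_0$ of the cell and is defined by

$$\chi_i=\operatorname{dist}(t_{i-1},\partial I_s),\qquad\tau_i=\sigma\max\{1,\lfloor\chi_i/(k\sigma)\rfloor\}.$$

Since $\tau_i\ge\max\{\sigma,\chi_i/(2k)\}$, it has at most $C\Lambda k$ steps. Its first step is $\sigma$, and all its steps are $\sigma$ when $k\ge2^\Lambda$. Let $z_k(\cdot)$ be the Euler polygon on this mesh that starts at $z$. We attach to it the computable quantity

$$\mathcal E_k(z)=8\sum_{i:\ \tau_i>\sigma}\big(\gamma\tau_ig_i+L\tau_i^3(1+|v_i|^2)\big).$$

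The following is a variant of the a posteriori estimate of [16].

**Lemma 3.1.** *If $x'$ is the fine polygon on $I_s$ starting at any $z'\in R^m$, then*

$$|z_k(t)-x'(t)|^2\le e^{5Lh}|z-z'|^2+\mathcal E_k(z),\quad\forall t\in I_s.$$

*Proof.* Let $d=z_k-x'$. Consider a fine step $[t-\sigma,t]\subset[t_{i-1},t_i]$, and let $y'\in Ax'(t)$ be the vector used in it.

If $\tau_i=\sigma$, then $\langle y_i-y',d(t)\rangle\ge0$, and the two drift values differ by at most $L|d(t-\sigma)|$.

If $\tau_i>\sigma$, then $i\ge2$ and $z_k(t)$ is a convex combination of $x_{i-1}$ and $x_i$. Lemma 2.2 gives $\langle y_i-y',d(t)\rangle\ge-\gamma g_i$. The bound for the drift values acquires the extra term $L\tau_i(1+|v_i|)$.

From $|d(t)|^2-|d(t-\sigma)|^2\le2\langle d(t)-d(t-\sigma),d(t)\rangle$ we obtain

$$(1-2L\sigma)|d(t)|^2\le(1+L\sigma)|d(t-\sigma)|^2+2\sigma\big(\gamma g_i+L\tau_i^2(1+|v_i|^2)\big)\mathbf 1_{\{\tau_i>\sigma\}}.$$

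For $Lh\le1/4$, iteration proves the assertion at fine times. Between them $d$ is affine. □

To control the cost of making $\mathcal E_k(z)$ small, we first study the fine polygon $x^*$ from $x^0$. Let $p^*(t),y^*(t),r^*(t),v^*(t)$ belong to its step ending at $t$. We set $p^*(0)=-u^0$ and $v^*(0)=a(0,x^0)+bu^0$. Then (2.5) holds from the first step on, and $|v^*|\le C$.

**Lemma 3.2.** *There are numbers $\theta_s\ge h^3$ with $\sum_s\theta_s\le Ch^2$ such that*

$$h^2|v^*(t)-v^*(t')|^2+h\langle y^*(t)-y^*(t'),x^*(t)-x^*(t')\rangle\le C\theta_s$$

*for all fine times $t,t'\in[0,1]$ within distance $h$ of $I_s$.*

*Proof.* For $s\in\{1,N-1,N\}$, take $\theta_s=h^2$. For the other cells, drop the stars and index the fine times by $i$. By (2.5), the numbers

$$\sigma+g_i/\sigma+\big||v_i|^2-|v_{i-1}|^2\big|$$

have total sum at most $C$. Let $\Delta\ge h$ be their sum over the steps in $[(s-2)h,(s+2)h]$, and put $\theta_s=h^2\Delta$. Over these steps,

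$$\sum_j|p_j-p_{j-1}|_F\le\sum_j\sqrt{g_j}\le2\sqrt{h\Delta}.$$

Let $i\sigma$ be within $h$ of $I_s$, and let $l\sigma=(s+2)h$. Cyclic monotonicity, (2.1), (2.2) and the relation $y_j-y_i=v_i-v_j+O(h)$ give

$$0\le\sum_{j=i+1}^l\langle p_j-p_i,r_j-r_{j-1}\rangle\le\sigma\sum_{j=i+1}^l\langle v_i-v_j,v_j\rangle+Ch\Delta\le-\frac\sigma2\sum_{j=i+1}^l|v_i-v_j|^2+Ch\Delta.$$

Thus each such $v_i$ is within $C\sqrt\Delta$ of the mean velocity on $I_{s+2}$. This bounds the first term. For any three such indices, polarization now gives $|\langle v_i-v_{i'},v_j\rangle|\le C\Delta$. Since $x_{i'}-x_i=\sigma\sum_{i<j\le i'}v_j$, the second term is bounded as well. □

The next lemma bounds the estimator by the decrease of the squared distance to $x^*$. It applies to every starting point, including infeasible ones.

**Lemma 3.3.** *There is $C_1$ such that, for all $s$, $k$ and $z$,*

$$k^2\mathcal E_k(z)\le C\mathcal D,\quad\text{where}\quad\mathcal D=(1+C_1h)|z-x^*((s-1)h)|^2-|z_k(sh)-x^*(sh)|^2+C_1\theta_s.$$

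*Proof.* Write $\theta=\theta_s$. Let $\bar x$ be the polygon that interpolates $x^*$ at the multiples of $h$, extended by constants outside $[0,1]$. Its velocity on $I_s$ is $c=\bar a-b\bar p$, where $\bar a$ and $\bar p$ are the means of the drift values and of $p^*$ over the fine steps of $I_s$. For the run of grade $k$, put

$$d_i=x_i-\bar x(t_i),\qquad\omega_i=b(p_i-\bar p),\qquad f_i=a(t_{i-1},x_{i-1})-\bar a.$$

Then $v_i=c+f_i-\omega_i$, $|c|\le C$ and $|f_i|\le C(h+|d_{i-1}|)$.

(I) Let $\Psi(r)=\Phi(r)+\Phi^*(\bar p)-\langle\bar p,r\rangle\ge0$, where $\Phi^*$ is the conjugate of $\Phi$. Let $t$ be a fine time within $h$ of $I_s$. By convexity of $\Phi^*$, the number $\Psi(r^*(t))$ is at most the mean of $\langle p^*(t)-p^*(t'),r^*(t)-r^*(t')\rangle$ over the steps of $I_s$. Hence (2.3) and Lemma 3.2 give

$$\Psi(r^*(t))+|p^*(t)-\bar p|_F^2\le C\theta/h.$$

Since $p_i-\bar p\in\partial\Psi(r_i)$, it follows from (2.1) and (2.2) that

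$$\langle\omega_i,x_i-x^*(t)\rangle\ge\Psi(r_i)+\tfrac12|p_i-\bar p|_F^2-C_0\theta/h.$$

By averaging, $x^*(t)$ may be replaced here by $\bar x(t_i)$ or by $\bar x(t_i\pm h)$. Lemma 3.2 also shows that $|\bar x(t_i\pm h)-\bar x(t_i)\mp hc|\le C\sqrt\theta$. With $\delta_i=\langle\omega_i,d_i\rangle+C_0\theta/h$, we get

$$\Psi(r_i)+\tfrac12|p_i-\bar p|_F^2\le\delta_i,\qquad h|\langle\omega_i,c\rangle|\le\delta_i+C\sqrt\theta\,|\omega_i|.\tag{3.1}$$

(II) Expanding $|d_{i-1}|^2=|d_i-\tau_i(f_i-\omega_i)|^2$ and using $\theta\ge h^3$, we find

$$|d_i|^2+\tau_i^2|f_i-\omega_i|^2+2\tau_i\delta_i\le|d_{i-1}|^2+C\tau_i\big(\theta/h+|d_{i-1}|^2+|d_i|^2\big).$$

Gronwall's lemma gives $|d_i|^2\le C(|d_0|^2+\theta)$. Summing over $i$ and choosing $C_1$ large, we obtain

$$\theta+h|d_0|^2+\sum\tau_i^2|f_i-\omega_i|^2+\sum\tau_i\delta_i\le\mathcal D.\tag{3.2}$$

In particular, $h^3\le\mathcal D$, $|f_i|^2\le C\mathcal D/h$ and $\sum\tau_i^2|\omega_i|^2\le C\mathcal D$.

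(III) Put $w_i=(\chi_i+\tau_i)\tau_i$, and define

$$W=\sum w_i|\omega_i|^2,\qquad X=\sum_{i\ge2}\chi_i^2g_i/\tau_i.$$

We have $w_i\le2h\tau_i$, so $\sum w_i|\omega_i|\le Ch\sqrt W$. By (3.1) and (3.2),

$$\sum w_i\big(|\langle\omega_i,c\rangle|+|\omega_i||f_i|+|f_i|+|f_i|^2\big)\le C\big(\mathcal D+\sqrt{\mathcal DW}\big).\tag{3.3}$$

For $i\ge2$, the inequality $\Psi(r_{i-1})-\Psi(r_i)\ge\langle p_i-\bar p,r_{i-1}-r_i\rangle$ and (2.1)–(2.3) yield

$$\tau_i|\omega_i|^2\le\Psi(r_{i-1})-\Psi(r_i)+\tau_i\langle\omega_i,c+f_i\rangle+\kappa\sqrt{2\delta_ig_i}.$$

Multiply by $\chi_i$ and sum by parts. The weight vanishes at both ends of the cell and $|\chi_{i+1}-\chi_i|\le\tau_i$, so the terms with $\Psi$ contribute at most $\sum\tau_i\delta_i$. Therefore

$$W\le C\big(\mathcal D+\sqrt{\mathcal DW}+\sqrt{\mathcal DX}\big).\tag{3.4}$$

Next multiply the second inequality of (2.5) by $\chi_i^2$ and sum by parts. Since $|\chi_{i+1}^2-\chi_i^2|\le2w_i$, (3.3) gives

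$$X\le\sum w_i\big||v_i|^2-|c|^2\big|+Ch\sum w_i(1+|v_i|^2)\le C(\mathcal D+W).$$

Together with (3.4), this shows that $W+X\le C\mathcal D$. Finally, $k\tau_i\le\chi_i$ whenever $\tau_i>\sigma$. Hence

$$k^2\mathcal E_k(z)\le CX+Ch\sum w_i(1+|v_i|^2)\le C\mathcal D.\qquad\square$$

## 4 Random Compositions of Nonexpansive Mappings

This section does not use (1.1). Fix integers $Q\ge2$, $\Lambda\ge100$ and $M\ge1$, and put

$$B=\Lambda^{3Q},\qquad\eta=\Lambda^{-Q},\qquad\rho=\Lambda^{Q+3},\qquad N=B^M.$$

Let $T_1,\dots,T_N:R^m\to R^m$ be nonexpansive. Suppose that mappings $T_s^\ell$, $\ell=0,1,\dots$, satisfy

$$|T_s^\ell z-T_sz'|^2\le|z-z'|^2+4^{-\ell}\quad\forall z,z',\qquad T_s^\ell=T_s\ \text{ for }\ell\ge\Lambda.\tag{4.1}$$

For the composition of the $T_s^0$, this gives the error bound $N^{1/2}$. We shall reduce it to almost $N^{1/3}$.

A *block of height $k$* is a set $\{jB^k,\dots,(j+1)B^k\}\subset\{0,\dots,N\}$. For $k\ge1$ it is the union of $B$ consecutive *sub-blocks* of height $k-1$. An *orbit* on a block is a sequence with $P(s)=T_sP(s-1)$. Its first and last values on the block are written $P^-$ and $P^+$.

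For $U$ uniform on $(0,1)$, define

$$c_i=(1-i\eta)2^i\mathbf 1_{\{U\le2^{-i}\}}\ \ (0\le i\le\Lambda),\qquad c_{\Lambda+1}=0,\qquad\alpha_i=c_i-c_{i+1}.$$

Then $\sum_{i=0}^\Lambda\alpha_i=1$, $|\alpha_i|\le2^{i+1}\mathbf 1_{\{U\le2^{-i}\}}$, and $\mathbb E\alpha_i=\eta$ for $i<\Lambda$.

**Algorithm 4.1.** A *call* $\nu=(I,\ell,z)$ has a block $I$, an accuracy $\ell=\ell_\nu$ and an input $z$. Its output $Y_\nu$ is defined as follows.

1. If $I=\{s-1,s\}$, the call is a *leaf* and $Y_\nu=T_s^\ell z$.
2. Otherwise, start from $z$ and process the sub-blocks $J$ in order. At the current state $z_J$, draw a new independent $U$. Execute the *children* $(J,\ell+i,z_J)$ for those $i\le\Lambda$ with $U\le2^{-i}$, and call their outputs $Y_{J,i}$. The next state is $\sum_i\alpha_iY_{J,i}$, and the last state is $Y_\nu$.

In the analysis we regard all children as defined, whether or not they are executed. Their runs are independent of the variable $U$ that combines them.

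Let $O_\nu$ be the orbit on $I$ starting at $z$, and let $O_J$ be the orbit on $J$ starting at $z_J$. The *error* of $\nu$ is $\xi_\nu=Y_\nu-O_\nu^+$. The *deviations* of $\nu$ are $\xi_\nu$, at the last time of $I$, and the vectors $O_J(s)-O_\nu(s)$, at the times $s\in J$.

Calls of accuracy at least $\Lambda$ have no error. Hence the state after $J$ is $O_J^+ +\zeta_J$, where

$$\zeta_J=\sum_{i<\Lambda}\alpha_i\xi_{J,i}.$$

We omit the children with $i=\Lambda$ from the tree of calls, which then has at most $(B\Lambda)^j$ calls at depth $j$. Write $\mathbb E_J$ for expectation given the history before $J$. For any quantities $f_{J,i}\ge0$ determined by that history and by the runs of the children,

$$2^\ell\,\mathbb E_J\Big(\sum_{i<\Lambda}|\alpha_i|f_{J,i}\Big)^2\le4\Lambda\sum_{i<\Lambda}2^{\ell+i}\,\mathbb E_Jf_{J,i}^2.\tag{4.2}$$

We analyze a *stopped version* of the algorithm, which need not be implementable. Let $R_0\ge1$ and $R_k=R_0\rho^k$. A call of height $k$ stops at the first $J$ for which $z_J$ is farther than $2^{-\ell-1}R_k$ from the corresponding value of $O_\nu$. From then on it follows the exact mappings, has no children, and has $\zeta_J=0$. Induction on $k$ gives, for every deviation $e$,

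$$|\zeta_J|\le2\Lambda2^{-\ell}R_{k-1}\le2^{-\ell-1}R_k,\qquad|e|\le2^{-\ell}R_k.\tag{4.3}$$

Consequently, the orbit of every descendant lies within $2R_k$ of $O_\nu$. Lemmas 4.2, 4.3 and 4.5 concern this stopped version.

Let $\mathbb E_\nu$ denote expectation over the run of $\nu$, given its input. Below, $\mu$ ranges over the children of $\nu$. Define

$$H_\nu=4^{-\ell}\ \text{ for a leaf},\qquad H_\nu=\mathbb E_\nu\Big[\sum_J|\zeta_J|^2+\eta\sum_\mu H_\mu\Big]\ \text{ otherwise}.\tag{4.4}$$

Since $\eta B\rho^{-2}=\Lambda^{-6}$, induction and (4.3) show that both $H_\nu$ and the expression in brackets are at most $B4^{-\ell}R_k^2$.

For an orbit $P$ on the block of $\nu$, put

$$q_\nu=|z-P^-|^2-|O_\nu^+-P^+|^2\ge0,\qquad D_\nu=|z-P^-|^2+H_\nu-\mathbb E_\nu|Y_\nu-P^+|^2.$$

For descendants we use the restriction of $P$. Let $q_J$ be the decrease of $|O_J-P|^2$ over $J$, so that $q_\mu=q_J$ for each child on $J$. The definitions give

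$$2\mathbb E_\nu\langle\xi_\nu,O_\nu^+-P^+\rangle=q_\nu-D_\nu+H_\nu-\mathbb E_\nu|\xi_\nu|^2.\tag{4.5}$$

**Lemma 4.2.** *Every call satisfies $D_\nu\ge0$ and $\mathbb E_\nu|\xi_\nu|^2\le H_\nu$. If it is not a leaf, then*

$$D_\nu\ge\mathbb E_\nu\Big[\tfrac12\sum_Jq_J+\eta\sum_\mu D_\mu\Big].\tag{4.6}$$

*Proof.* Let $w_J$ be the value of $O_J-P$ at the end of $J$. Across $J$, the squared distance from the state to $P$ changes by

$$-q_J+2\langle\zeta_J,w_J\rangle+|\zeta_J|^2.\tag{4.7}$$

By (4.5) and $\mathbb E\alpha_i=\eta$,

$$2\mathbb E_J\langle\zeta_J,w_J\rangle=\eta\sum_{\mu\text{ on }J}\big(q_J-D_\mu+H_\mu-\mathbb E_J|\xi_\mu|^2\big).\tag{4.8}$$

Sum (4.7), take expectations, and use (4.4) and $\Lambda\eta\le1/2$. This gives (4.6). Leaves have $D_\nu\ge0$ by (4.1), so all calls do. Taking $P=O_\nu$ gives the remaining assertion. □

For a given root call and quantities $f_\nu$ attached to the calls of its tree, write

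$$\mathcal S_j[f]=\mathbb E\sum_{\nu\text{ at depth }j}2^{\ell_\nu}f_\nu.$$

The next lemma says that deviations deep in the tree are almost orthogonal to the direction of any fixed nearby orbit.

**Lemma 4.3.** *Let the root have height $k$ and input $z$. Let $P$ be an orbit with $|z-P^-|\le B^\beta R_k$, where $\beta\ge1$. Let $X_\nu$ be the maximum of $|\langle e,O_\nu(s)-P(s)\rangle|$ over the deviations $e$ of $\nu$ and their times $s$. Then*

$$\mathcal S_j[X^2]\le40B^{3\beta}R_k^4\Lambda^{-3j},\qquad0\le j\le k.$$

*Proof.* Let $\nu$ have depth $j$ and accuracy $\ell$. Let $Z_\nu$ be the largest absolute partial sum of the martingale differences $\langle\zeta_J,w_J\rangle-\mathbb E_J\langle\zeta_J,w_J\rangle$. Put

$$\Gamma_\nu=q_\nu+2\sum_Jq_J+\eta\sum_\mu D_\mu.$$

We use the identity

$$2\langle e,O_\nu-P\rangle=|O_\nu+e-P|^2-|O_\nu-P|^2-|e|^2.$$

The first two terms on the right are equal at the start of the block. The first changes according to (4.7), and decreases by at most $q_J$ within $J$. The second decreases by at most $q_\nu$. Hence (4.8), Lemma 4.2 and the bound after (4.4) give

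$$2X_\nu\le\Gamma_\nu+2B4^{-\ell}R_{k-j}^2+2Z_\nu.$$

For a leaf the same holds by (4.5), with $\Gamma_\nu=q_\nu+D_\nu$ and $Z_\nu=0$. Multiplying by $X_\nu$ and applying Young's inequality, we get

$$X_\nu^2\le X_\nu\Gamma_\nu+2B^216^{-\ell}R_{k-j}^4+2Z_\nu^2.\tag{4.9}$$

Put $\Delta_\nu=q_\nu+4D_\nu$. By (4.6),

$$\mathbb E_\nu\Gamma_\nu\le\Delta_\nu,\qquad\mathbb E_\nu\sum_\mu\Delta_\mu\le\Delta_\nu/\eta.$$

At the root, $\Delta_\nu\le9B^{2\beta}R_k^2$. By (4.3), $2^\ell X_\nu\le2B^\beta R_kR_{k-j}$. Doob's inequality and (4.2) give $\mathcal S_j[Z^2]\le16\Lambda\mathcal S_{j+1}[X^2]$. Thus (4.9) implies

$$\mathcal S_j[X^2]\le18B^{3\beta}R_k^4(\rho\eta)^{-j}+2B^2R_k^4(B\Lambda\rho^{-4})^j+32\Lambda\mathcal S_{j+1}[X^2].$$

Here $\rho\eta=\Lambda^3$, $B\Lambda\rho^{-4}\le\Lambda^{-3}$ and $\mathcal S_{k+1}=0$. The assertion follows by downward induction on $j$. □

**Definition 4.4.** A *$(d,\beta)$-frame* for a call $(I,\ell,z)$ of height $k$ consists of orbits $P_1,P_1',\dots,P_d,P_d'$ on $I$ that start within $B^\beta R_k$ of $z$ and satisfy

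$$\Big|\sum_{i=1}^d\lambda_i\big(P_i(s)-P_i'(s)\big)\Big|\ge B^{-\beta}R_k|\lambda|,\quad\forall s\in I,\ \lambda\in R^d.$$

Every call has a $(0,\beta)$-frame, and no call has an $(m+1,\beta)$-frame. The latter fact is the essential use of finite dimensionality.

**Lemma 4.5.** *For integers $0\le d\le m+1$ and $\beta\ge1$, there is $k_0$, depending only on $m,Q,d,\beta$, with the following property. Every call of height $k\ge k_0$ and accuracy $\ell$ that has a $(d,\beta)$-frame satisfies*

$$2^\ell\,\mathbb E|\xi|^2\le B^{-\beta}R_k^2.$$

*Proof.* We use downward induction on $d$, the case $d=m+1$ being vacuous. Let $d\le m$, and put

$$j_1=18Q\beta+m+2,\qquad j_2=Qj_1,\qquad j_3=3Qj_2,\qquad\beta'=\beta+2j_3+3.$$

We show that $k_0(d,\beta)=k_0(d+1,\beta')+j_3$ suffices. Take the given call as the root, and measure lengths in units of $R_k$. Set $\delta=B^{-2j_3}$ and $A_0=160mB^{5\beta}$.

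(I) *Components along the frame.* Let $\Pi_s$ be the orthogonal projection onto the span of the vectors $f_i(s)=P_i(s)-P_i'(s)$. Let $\pi_\nu$ be the maximum of $|\Pi_se|$ over the deviations of $\nu$. We have

$$|\Pi_se|^2\le B^{2\beta}\sum_i\langle e,f_i(s)\rangle^2,\qquad f_i=(O_\nu-P_i')-(O_\nu-P_i).$$

Lemma 4.3, applied to the $2d$ orbits of the frame, gives

$$\mathcal S_j[\pi^2]\le A_0\Lambda^{-3j}.\tag{4.10}$$

(II) *Components across the frame.* Let $\nu$ have depth $j<j_3$ and accuracy $\ell$. Call a sub-block $J$ *transversal* if $e(s)=O_J(s)-O_\nu(s)$ satisfies $|e(s)-\Pi_se(s)|\ge\delta$ for all $s\in J$. This property is determined by the history before $J$.

Suppose that $J$ is transversal, and let $v=\sum\lambda_if_i(s)+\lambda_0e(s)$. Since $|e(s)|\le1$, we have

$$|\lambda_0|\le|v|/\delta,\qquad B^{-\beta}|\lambda|\le|v|+|\lambda_0|.$$

Hence $|v|\ge\frac13\delta B^{-\beta}|(\lambda,\lambda_0)|$. All the orbits involved lie within $2B^\beta$ of $O_J$, and $B^{-j_3}\le R_{k-j-1}\le1$. Adjoining the pair $O_J,O_\nu$ therefore gives a $(d+1,\beta')$-frame for each child on $J$. The induction hypothesis and (4.2) yield

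$$2^\ell\,\mathbb E_\nu\Big(\sum_{J\text{ transversal}}|\zeta_J|\Big)^2\le4\Lambda^2B^{2-\beta'}\le\delta.\tag{4.11}$$

The first sub-block is not transversal, because $e=0$ there. Consider the last sub-block that is not transversal. At some time in it,

$$|e(s)|\le\pi_\nu+\min\{\delta,2^{-\ell}\}\le\pi_\nu+(\delta2^{-\ell})^{1/2}.$$

By nonexpansiveness, the deviation can grow afterwards only through the jumps $\zeta_J$. Thus

$$|\xi_\nu|\le\psi_\nu+\max_J|\zeta_J|,\qquad\psi_\nu:=\pi_\nu+(\delta2^{-\ell})^{1/2}+\sum_{J\text{ transversal}}|\zeta_J|.\tag{4.12}$$

By (4.10), (4.11) and $B\Lambda^4\le B^2$,

$$\mathcal S_j[\psi^2]\le3A_0\Lambda^{-3j}+6\delta(B\Lambda)^j\le4A_0\Lambda^{-3j},\qquad j<j_3.$$

(III) *The largest jump.* Put $V_j(t)=\mathcal S_j[(|\xi_\nu|-2^{-\ell_\nu}t)_+^2]$ for $t\ge0$. We have

$$|\zeta_J|\le2\Lambda2^{-\ell}t+\sum_{i<\Lambda}|\alpha_i|\big(|\xi_{J,i}|-2^{-\ell-i}t\big)_+.$$

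So (4.12) and (4.2) imply

$$V_j(2\Lambda t)\le8A_0\Lambda^{-3j}+8\Lambda V_{j+1}(t),\qquad j<j_3.$$

Let $t_j=(2\Lambda)^{j_3-j}\rho^{-j_3}\le\Lambda^{-j_3}$. By (4.3), $V_{j_3}(t_{j_3})=0$. Downward induction gives $V_j(t_j)\le16A_0\Lambda^{-3j}$. Consequently,

$$V_j(0)\le2V_j(t_j)+2(B\Lambda)^jt_j^2\le33A_0\Lambda^{-3j},\qquad j\le j_2.\tag{4.13}$$

(IV) *Return to the root.* By (4.4), (4.2) and Lemma 4.2,

$$\mathcal S_j[H]\le4\Lambda V_{j+1}(0)+\eta\mathcal S_{j+1}[H]\le5\Lambda\mathcal S_{j+1}[H].\tag{4.14}$$

The bound after (4.4) gives

$$\eta^{j_2-j_1}\mathcal S_{j_2}[H]\le B\eta^{-j_1}\Lambda^{-5j_2}\le B\Lambda^{-3j_1}.$$

Iterating the first inequality of (4.14) from $j_1$ to $j_2$ and using (4.13), we obtain $\mathcal S_{j_1}[H]\le A_0\Lambda^{-3j_1}$. The second inequality now yields

$$V_0(0)\le\mathcal S_0[H]\le(5\Lambda)^{j_1}A_0\Lambda^{-3j_1}\le A_0\Lambda^{-j_1}\le B^{-\beta}.\qquad\square$$

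**Proposition 4.6.** *Let $R_0=B^{2k_*+1}$, where $k_*=k_0(0,2)$ depends only on $m$ and $Q$. For a root of height $M$, the probability that some call in its tree stops is at most $2(B\Lambda)^Me^{-\Lambda}$.*

*Proof.* Every deviation of a call other than a leaf has norm at most $\sum_J|\zeta_J|$. By induction, deviations at height $k$ are at most $2^{-\ell}(2\Lambda B)^k$. Hence calls of height $k\le k_*$ never stop.

Consider a call of height $k>k_*$, conditionally on its input. We may assume that its accuracy is zero, because multiplying lengths by $2^\ell$ and lowering accuracies by $\ell$ preserves (4.1), the algorithm and the stopping rule.

By (4.3), the variables $Z_J=|\zeta_J|/(2\Lambda R_{k-1})$ lie in $[0,1]$. Lemma 4.5 for the children and (4.2) give $\mathbb E_JZ_J\le1/B$. Thus

$$\mathbb E\exp\sum_JZ_J\le(1+2/B)^B\le e^2.$$

Stopping requires $\sum_JZ_J>\rho/(4\Lambda)\ge\Lambda+2$, which has probability at most $e^{-\Lambda}$. The tree has at most $2(B\Lambda)^M$ calls. □

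## 5 Computational Methods for DIMVI (1.1)

We combine Sections 3 and 4, with $\Lambda=M^2$ and $N=B^M$. Let $E_sz$ be the end value of the fine polygon on $I_s$ that starts at $z$.

For $\ell\ge\Lambda$, put $E_s^\ell=E_s$. For $\ell<\Lambda$, put $\vartheta=\frac124^{-\ell}h^3$, and run the grades $k=1,2,4,\dots$ until $\mathcal E_k(z)\le\vartheta$. This happens at the latest when $k=2^\Lambda$. We call the last polygon *accepted*, and define

$$E_s^\ell z=\begin{cases}z_1(sh),&k=1,\\(1-w)z_k(sh)+wz_{k/2}(sh),\quad w=\vartheta/\mathcal E_{k/2}(z),&k>1.\end{cases}\tag{5.1}$$

The small weight on the last rejected polygon will allow us to bound the work.

Let $\lambda=\max\{5L,C_1\}$ and $\varpi_s=h^{-3/2}e^{-\lambda sh/2}$. We rescale by setting

$$T_s(\varpi_{s-1}z)=\varpi_sE_sz,\qquad T_s^\ell(\varpi_{s-1}z)=\varpi_sE_s^\ell z.$$

Then $P(s)=\varpi_sx^*(sh)$ is an orbit.

**Lemma 5.1.** *The mappings $T_s$ are nonexpansive and (4.1) holds. A leaf $\nu$ on $\{s-1,s\}$ with accuracy $\ell<\Lambda$ takes at most*

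$$C\Lambda2^\ell(D_\nu+\theta_s/h^3)$$

*steps, where $D_\nu$ refers to the orbit $P$. A leaf with $\ell\ge\Lambda$ takes at most $2^\ell$ steps.*

*Proof.* Lemma 3.1 with grade $2^\Lambda$ gives nonexpansiveness. The same lemma and convexity give

$$|E_s^\ell z-E_sz'|^2\le e^{\lambda h}|z-z'|^2+2\vartheta,$$

which implies (4.1).

For $\ell\ge\Lambda$ the work is $2^\Lambda$. For $\ell<\Lambda$ it is at most $C\Lambda k$, where $k$ is the accepted grade. Since $\theta_s\ge h^3$, we may assume that $k>1$. For each grade $j$, put

$$G_j=e^{\lambda h}|z-x^*((s-1)h)|^2-|z_j(sh)-x^*(sh)|^2.$$

Lemma 3.1 gives $G_k\ge-\vartheta$. By convexity,

$$D_\nu\ge\varpi_s^2\big((1-w)G_k+wG_{k/2}+2\vartheta\big)\ge\varpi_s^2wG_{k/2}.$$

Lemma 3.3 gives $k^2\mathcal E_{k/2}(z)\le C(G_{k/2}+C_1\theta_s)$. Multiplying by $w\le1$, we obtain $k^2\vartheta\le C(h^3D_\nu+\theta_s)$. Hence

$$k\le C2^\ell(D_\nu+\theta_s/h^3)^{1/2},$$

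and the quantity in parentheses is at least one. □

**Theorem 5.2.** *For every $m$, $L$, $\kappa$ and $\delta>0$, there are a constant $C^*$ and a randomized algorithm with the following property. Let DIMVI (1.1), with state dimension $m$, satisfy (A)–(C) and (2.1) with these values of $L$ and $\kappa$. Given $\varepsilon\in(0,1)$ and an integer $j\ge1$, the algorithm takes at most*

$$C^*j\,\varepsilon^{-6/7-\delta}$$

*steps and returns a piecewise affine function $\hat x$ such that the state trajectory $x$ satisfies*

$$\mathbb P\Big(\sup_{0\le t\le1}|\hat x(t)-x(t)|\le\varepsilon\Big)\ge1-e^{-j}.$$

*Proof.* Fix $Q$ and take $M$ large. Run Algorithm 4.1 on $\{0,\dots,N\}$ with accuracy $0$ and input $\varpi_0x^0$. In each cell, the unique leaf of accuracy $0$ is always executed. Let $\hat x$ on that cell be its accepted polygon.

Choose $R_0$ as in Proposition 4.6. Both $B$ and $R_0$ are fixed powers of $M$, while $N=M^{6QM}$ and $\Lambda=M^2$. Hence the algorithm coincides with its stopped version with probability $1-o(1)$ as $M\to\infty$. We estimate the error and the work of the stopped version.

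(I) By (4.3), the input of each leaf is within $2R_M=2R_0N^{1/3+1/Q}$ of $P$. Lemmas 3.1 and 2.3 give, for large $M$,

$$\sup_t|\hat x(t)-x(t)|\le Ch^{3/2}R_M+C2^{-\Lambda/2}\le N^{-7/6+2/Q}.$$

(II) A leaf of accuracy $\ell$ is executed exactly when each of the $M$ variables $U$ on its branch is below the corresponding threshold. This event has probability $2^{-\ell}$. It is independent of the leaf's input and of its presence in the stopped tree, since these depend only on earlier sub-blocks. The factor $2^{-\ell}$ therefore cancels the factor $2^\ell$ in Lemma 5.1.

Every leaf with $\ell<\Lambda$ belongs to the tree analyzed in Section 4. By (4.6), the leaves of that tree satisfy

$$\mathbb E\sum D_\nu\le\eta^{-M}D_{\rm root}\le\eta^{-M}H_{\rm root}\le\eta^{-M}BR_M^2=BR_0^2N^{1+2/Q}.$$

Counting also the children with $i=\Lambda$, each cell has at most $(\Lambda+1)^M$ leaves. Moreover, $\sum_s\theta_s/h^3\le CN$ by Lemma 3.2. So the expected work is at most

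$$C\Lambda\big(BR_0^2N^{1+2/Q}+(\Lambda+1)^MN\big)=o(N^{1+3/Q}).$$

(III) Abort the algorithm, returning the constant $x^0$, if it needs more than $N^{1+3/Q}$ steps. By Markov's inequality, for large $M$ it finishes and has the accuracy in (I) with probability at least $3/4$.

Take the pointwise, coordinatewise median of $O(j)$ independent runs. By Hoeffding's inequality, this has error at most $\sqrt m\,N^{-7/6+2/Q}$ with probability at least $1-e^{-j}$.

Increasing $M$ by one multiplies $N$ by $N^{o(1)}$. Hence accuracy $\varepsilon$ is reached in

$$O\Big(j\,\varepsilon^{-\frac{1+3/Q}{7/6-2/Q}-o(1)}\Big)$$

steps. It remains to choose $Q$ large in terms of $\delta$. □

The deterministic first-order barrier is classical for ordinary differential equations. The following argument, in the style of Bakhvalov [2], shows that for (1.1) it is present even when the drift is known and $\varphi$ is smooth.

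**Proposition 5.3.** *There is $c>0$ such that every deterministic algorithm using $W\ge1$ steps has error at least $c/W$ at $t=1$ on some problem satisfying (A)–(C) with $m=n=2$, $F=0$ and $L=1$.*

*Proof.* Take $K=R^2$, $b=I$, $q^0=x^0=0$ and $a(t,x)=x+(1,0)$. For $\varphi=\frac12|x|^2$, the solution is $(t,0)$. Run the algorithm on this problem.

Divide $[0,1/2]$ into intervals of length $l=1/(4W)$. Choose $W$ of them whose interiors contain the first coordinate of no computed point $z+\tau bu$. Fix a nonzero smooth $\chi_0\ge0$ supported in $(0,1)$, with $|\chi_0|,|\chi_0'|,|\chi_0''|\le1/4$. Let $\chi(t)=\sum\chi_0(t/l-i)$, summed over the chosen intervals $[il,(i+1)l]$. The functional

$$\tilde\varphi(x)=\tfrac12|x|^2-l^2\chi(x_1)\sin(x_2/l)$$

is convex and gives the same answers in all $W$ steps. Its solution satisfies

$$\tfrac12\le\dot x_1\le2,\qquad\dot x_2=l\chi(x_1)\cos(x_2/l),\qquad|x_2|\le l/4.$$

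Hence $x_2(1)\ge\frac14Wl^2\int\chi_0=\frac1{64W}\int\chi_0$. On one of the two problems, the error is at least half of this. □

**Proposition 5.4.** *For each $k\ge1$ there is $c_k>0$ with the following property. For every randomized algorithm using at most $W\ge1$ steps, there is a problem satisfying (A) and (C), with $m=2k$, $L=1$ and a skew-symmetric $F$ of norm at most one, on which the error at $t=1$ is at least $c_kW^{-1-1/k}$ with probability at least $1/3$. The matrix $F$ may depend on $W$.*

*Proof.* Let $\nu$ be the least integer with $\nu^k\ge4W+1$. Identify $R^{2k}$ with $\mathbb C^k$, and put

$$\Omega=2\pi\mathrm i\operatorname{diag}(1,\nu,\dots,\nu^{k-1}),\qquad\varrho=\nu^{1-k}/(2\pi),\qquad x^0=\varrho k^{-1/2}(1,\dots,1).$$

For a closed convex set $K'\ni x^0$, take

$$a=0,\quad\varphi=0,\quad q^0=0,\quad b=(I\ \ I),\quad F=\operatorname{diag}(-\Omega^{-1},0),\quad K=\{0\}\times K'.$$

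Then (A) and (C) hold, and (1.1) becomes $\dot x\in\Omega x-N_{K'}(x)$.

For the centered ball $K'=K_0$ of radius $\varrho$, the solution is $x(t)=e^{t\Omega}x^0$. Any two of the points $z_j=x(j\nu^{-k})$, $0\le j<\nu^k$, differ in some coordinate by a nontrivial $\nu$-th root of unity as a factor. Their distance is therefore at least $4\varrho/(\nu\sqrt k)$. With $\delta=1/(k\nu^2)$, the caps

$$\{z\in K_0:\langle z,z_j\rangle>(1-\delta)\varrho^2\}$$

are pairwise disjoint.

For $j\ge1$, let $K_j$ be $K_0$ with the $j$-th cap removed. Write its solution as $\dot x_j=\Omega x_j-n_j$, with $n_j\in N_{K_j}(x_j)$. Variation of constants gives

$$\int_0^1|n_j|\,dt\ge|x_j(j\nu^{-k})-z_j|\ge\delta\varrho.$$

Since $K_j$ contains the centered ball of radius $\varrho/2$, we have $\langle n_j,x_j\rangle\ge\varrho|n_j|/2$. Thus $|x_j(1)|^2\le(1-\delta)\varrho^2$, and so $|x_j(1)-x(1)|\ge\delta\varrho/2$.

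Run the algorithm on $K_0$. For some $j\ge1$, the probability that any computed point lies in the $j$-th cap is at most $1/4$. Outside this event, it receives the same answers and returns the same output on $K_j$. On one of the two problems, its error is therefore at least $\delta\varrho/4\ge c_kW^{-1-1/k}$ with probability at least $3/8$. □

**Remark 5.5.** Since $1+1/k<7/6$ for $k\ge7$, monotonicity and a bound on the norm of $F$ cannot replace (2.1) in Theorem 5.2 when $m\ge14$. For odd $m$, add a constant coordinate to the example.

**Remark 5.6.** The case $\dot x=a(t)$ and Bakhvalov's lower bound for Lipschitz quadrature [2] show that no randomized algorithm has order above $3/2$. The optimal order for our class thus lies in $[7/6,3/2]$, and we have not determined it. The constant $C^*$ given by the proof grows very rapidly with $m$ and $1/\delta$, so we make no claim of practical efficiency.

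**Remark 5.7.** Theorem 5.2 also covers the output $G(t,x)=b^TP(x+g(t))+q^0$, where $P$ is symmetric positive definite and $g$ is a given function with Lipschitz derivative. It suffices to use $P^{1/2}(x+g(t))$ as the state and to impose (A)–(C) on the transformed problem. State-dependent $b$ and nonlinear $G$, which are allowed in [12], are not covered.
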